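# A Convexity Proof of the Error and Regret Bounds for the Private Feature-based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inventory policies learned from individual records can be made private by clipping and perturbing the gradients of a smoothed newsvendor loss. Zhao, Zhou and Wang showed that logarithmically many such steps give the accuracy usually associated with smooth, strongly convex losses. Their proof controls the empirical loss, its gradient and its Hessian uniformly, and then analyzes restricted curvature. We give a short, self-contained proof that estimates only finitely many values of the loss. If these values are close to their population counterparts, convexity alone forces a gradient step to shrink a ball around the optimal policy. The theorem then follows by induction on the radius. The argument also removes a logarithmic factor from the sampling error, permits any truncation level of the right order, and applies without smoothing.

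**Keywords:** newsvendor; differential privacy; quantile regression; convexity; regret analysis.

## 1. Introduction

A firm that bases its order quantities on customer records risks disclosing those records through its decisions. Zhao, Zhou and Wang (2025), abbreviated ZZW below, address this risk in the feature-based newsvendor model. They smooth the cost by convolution and run gradient descent with clipped features and Gaussian noise. Their main result, Theorem 2 of that paper, concerns $n$ records, $p$ features and privacy level $\mu$. It states that $T\asymp\log n$ iterations estimate the optimal linear policy with an error of order
$$
\sqrt{\log n}\,\bigg(\frac{p+\log n}{\mu n}+\sqrt{\frac pn}\bigg),
$$
both with high probability and in expectation. Their regret bound is the square of this rate.

The apparent obstacle is that the second derivative of the smoothed cost concentrates in a shrinking window, which makes the empirical curvature delicate to control. We show that it need not be controlled. For any function $\hat L$ that is convex, and any subgradient $G$ at $v$,
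$$
\|v-\eta G\|^2\le \big\{\|v\|^2-2\eta\hat L(v)\big\}-\big\{\|\eta G\|^2-2\eta\hat L(\eta G)\big\},\qquad \eta>0.
$$
A step therefore makes progress whenever the *values* of $\hat L$ lie approximately between two quadratics. By convexity again, this needs to be checked only on a coarse net.

### 1.1. Contributions

**1.1.1. A proof from values of the loss alone.** The proof in ZZW passes through five technical lemmas, two propositions and a convergence theorem. It uses three uniform laws, the Ledoux–Talagrand contraction inequality, peeling, concentration of random matrices, and a separate argument that confines the iterates. We replace these by an estimate at a single point (Proposition 1), a deterministic fact about convex functions (Proposition 2), and an induction. All tail bounds come from the exponential Markov inequality and the union bound. No result of ZZW is used.

**1.1.2. Sharper bounds under fewer conditions.** We treat the same algorithm, over the full range of step sizes and with the same order of failure probability. The sampling error improves from $\sqrt{p\log(n)/n}$ to $\sqrt{(p+\log n)/n}$. The kernel need not be bounded, Lipschitz or positive near zero. The bandwidth has no lower bound, and clipping may affect every observation.

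### 1.2. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$, and $\mathbb B(r)=\{v\in\mathbb R^p:\|v\|\le r\}$. An $s$-net of a set is a subset that comes within distance $s$ of each of its points. Throughout, $n\ge3$ and
$$
p_n=p+\log n .
$$
Constants, including those hidden in $\lesssim$, may depend on the constants in Conditions 1–3, on the step size, and on the constants implicit in the tuning conditions. They never depend on $(n,p,\mu)$. Results of ZZW are numbered as in the arXiv version.

Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 states the results, and Section 6 concludes. The appendices contain the proofs.

## 2. Related Review

*Private newsvendor and private regression.* Ban and Rudin (2019) studied the feature-based newsvendor through empirical risk minimization and quantile regression. Chen and Chua (2023, 2026) combined convolution smoothing with noise injection to obtain private methods for this loss. Avella-Medina et al. (2023) analyzed noisy gradient descent under local strong convexity and smoothness, and Chang et al. (2026) adapted that framework to Huber regression. We regard clipping as a reweighting of the objective. This view is familiar from the Mallows weights of robust regression, and Song et al. (2021) give a related description of clipped gradients in generalized linear models.

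*Geometric convergence for nonsmooth empirical losses.* Transferring contraction from a population problem to its sample version is an established strategy; see Balakrishnan et al. (2017). Without privacy, it is known that constant-step subgradient descent can reach statistical accuracy geometrically fast, with no smoothing. Shen et al. (2023) prove this for the second phase of their robust regression algorithms, using quadratic growth and a bound on the subgradient norm.

The closest recent work is Chen et al. (2026), which covers the quantile loss when $p\log(n)/n\to0$. They prove a uniform bound on increments of empirical subgradients and deduce approximate smoothness and strong convexity. They then establish containment of the iterates and convergence to a neighborhood of the empirical minimizer. That route also yields limiting distributions. For the error bound considered here, we need none of these steps.

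*Convexity arguments.* Both halves of Proposition 2 have precedents. The passage from a net to a ball is a quantitative form of the classical convexity lemma (Pollard 1991, Hjort and Pollard 1993). The use of a quadratic upper bound in place of smoothness is studied by Guille-Escuret et al. (2021) and Goujaud et al. (2022). Our one-step estimate is a local, inexact version of the inequality behind Theorem 2.1 of the latter paper. What we add is the combination of these two ideas along a deterministic sequence of radii, which suffices for the private, clipped algorithm.

## 3. Problem Formulation

### 3.1. Feature-based Newsvendor Problem

Let $d$ be the demand and $x\in\mathbb R^p$ the feature vector. With unit shortage cost $b$ and unit holding cost $h$, ordering $x^\top\beta$ costs $(b+h)\rho_\tau(d-x^\top\beta)$, where $\tau=b/(b+h)$ and $\rho_\tau(s)=s\{\tau-\mathbb 1(s<0)\}$. The data $(d_i,x_i)_{i=1}^n$ are independent copies of $(d,x)$, and
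$$
d=x^\top\beta^*+\varepsilon .
$$
Let $F$ and $f$ be the conditional distribution function and density of $\varepsilon$ given $x$. Their dependence on $x$ is suppressed. The model assumes $F(0)=\tau$. Up to the factor $b+h$, the regret of $\beta$ is
$$
\mathcal R(\beta)=\mathrm E\{\rho_\tau(d-x^\top\beta)-\rho_\tau(d-x^\top\beta^*)\}.
$$

### 3.2. Assumptions

As in ZZW, $x=(1,x_-^\top)^\top$ with $\mathrm Ex_-=0$, and $\Sigma=\mathrm E(xx^\top)$ is positive definite. Put $w=\Sigma^{-1/2}x=(1,w_-^\top)^\top$, so that $\mathrm E(ww^\top)=I_p$.

**Condition 1 (Kernel).** $K$ is a symmetric probability density with $\kappa_2=\int s^2K(s)\,\mathrm ds<\infty$. Its distribution function is denoted by $\bar K$.

**Condition 2 (Features).** For some $\upsilon_1\ge1$ and all $u\in\mathbb R^{p-1}$, we have $\mathrm Ee^{\langle w_-,u\rangle}\le e^{\upsilon_1^2\|u\|^2/2}$.

**Condition 3 (Noise).** Almost surely, $f$ is $l_0$-Lipschitz and bounded by $f_u$. For some $f_l\in(0,f_u]$,
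$$
\mathrm E\{f(s\langle w,u\rangle)\langle w,u\rangle^2\}\ge f_l\qquad\text{whenever } s\in[0,1]\text{ and }\|u\|=1 .
$$

Conditions 2 and 3 are those of ZZW. Condition 1 is weaker than theirs.

## 4. The Privacy-Preserving Algorithm

Fix a bandwidth $\varpi>0$, a truncation level $B>0$, a step size $\eta_0>0$ and a number of iterations $T\ge1$. Let $w_i=\Sigma^{-1/2}x_i$ and $a_i=\min\{1,B/\|w_i\|\}$, and define $a$ from $w$ in the same way. Algorithm 1 of ZZW is
$$
\beta^{(t+1)}=\beta^{(t)}-\frac{\eta_0}{n}\Sigma^{-1/2}\bigg[\sum_{i=1}^n\Big\{\bar K\Big(\frac{x_i^\top\beta^{(t)}-d_i}{\varpi}\Big)-\tau\Big\}a_iw_i+\sigma g_t\bigg],\qquad 0\le t<T. \tag{1}
$$
Here $\Sigma$ is known, the $g_t$ are independent $\mathcal N(0,I_p)$ vectors, and $\sigma=2\bar\tau BT^{1/2}/\mu$ with $\bar\tau=\max(\tau,1-\tau)$.

An output is $\mu$-Gaussian differentially private ($\mu$-GDP) if using it to distinguish two data sets that differ in one record is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$ (Dong et al. 2022). For completeness we recall the privacy guarantee of ZZW and its standard proof. It plays no role in the error analysis.

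**Theorem 1 (Privacy).** *For a fixed initial value, $\beta^{(T)}$ is $\mu$-GDP.*

*Proof.* Given $\beta^{(t)}$, replacing one record moves the sum in (1) by at most $2\bar\tau B$. Each step is thus a Gaussian mechanism with parameter $2\bar\tau B/\sigma=\mu/\sqrt T$. A composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP (Dong et al. 2022, Corollary 2). ∎

## 5. Theoretical Performance

Clipping reduces the curvature constant $f_l$ to
$$
\lambda=\frac{f_l^2}{f_l+4\upsilon_1^2f_u\sqrt p/B}\in(0,f_l]. \tag{2}
$$
This quantity is bounded away from zero whenever $B\gtrsim\sqrt p$.

### 5.1. Performance Bound on Estimation Error

**Theorem 2.** *Assume Conditions 1–3. Let $0<\eta_0\le1/(2f_u)$, $\|\beta^{(0)}-\beta^*\|_\Sigma\le1$, and*
$$
\varpi\lesssim(p_n/n)^{1/4},\qquad \sqrt p\lesssim B\lesssim\sqrt{p_n},\qquad \frac{4\log n}{\eta_0\lambda}\le T\lesssim\log n. \tag{3}
$$
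*Put*
$$
e_n=T^{1/2}\,\frac{p+\log n}{\mu n}+\sqrt{\frac{p+\log n}{n}} .
$$
*There are constants $C_*$ and $C$ such that, if $n\ge C_*\,p_n\max\{1,T^{1/2}/\mu\}$, then*
$$
P\big(\|\beta^{(T)}-\beta^*\|_\Sigma>Ce_n\big)\le\frac{C}{n^2}\qquad\text{and}\qquad \mathrm E\|\beta^{(T)}-\beta^*\|_\Sigma^2\le Ce_n^2 .
$$

**Remark 1 (Recovering Theorem 2 of ZZW).** That theorem takes
$$
\varpi\asymp(p_n/n)^{1/4},\quad B\asymp\sqrt{p_n},\quad T\asymp\log n,\quad n\gtrsim \frac{T^{1/2}p_n}{\mu f_l},\quad \eta_0\le\frac1{\max(2f_u,f_l+\bar\tau)} .
$$
It bounds the error, with probability $1-O(n^{-2})$ and in expectation, by a constant independent of $(n,p)$ times
$$
\eta_0T^{1/2}\frac{p+\log n}{\mu n}+\frac1{f_l}\sqrt{\frac{p\log n}{n}} .
$$
Both conclusions follow from Theorem 2, Jensen's inequality and $p_n\le2p\log n$.

In both papers, the constants in the lower bounds on $T$ and $n$ must be large enough, and constants depend on $\eta_0$ and $f_l$; see Theorem 4 of ZZW. The maximum in our sample-size condition imposes nothing new. It is inactive for $\mu\le T^{1/2}$, and for any fixed $\mu$ it can be absorbed into the constant. If $\mu$ grows with $n$, it asks only for $n\gtrsim p_n$, whereas the proof in ZZW requires $n\gtrsim p\log n$ through the condition $r_1\le1$ of their Theorem 4.

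### 5.2. Regret Analysis

The next result contains Theorem 3 of ZZW and its corollary on expected regret.

**Theorem 3.** *Under the assumptions of Theorem 2, $\mathcal R(\beta^{(T)})\lesssim e_n^2$ with probability at least $1-Cn^{-2}$, and $\mathrm E\,\mathcal R(\beta^{(T)})\lesssim e_n^2$. Here*
$$
e_n^2\lesssim\log(n)\Big(\frac{p+\log n}{\mu n}\Big)^2+\frac{p+\log n}{n}.
$$

### 5.3. Proof Strategy and Key Intermediate Results

Define
$$
\hat L(v)=\frac1n\sum_{i=1}^na_i\int_0^{\langle w_i,v\rangle}\Big\{\bar K\Big(\frac{s-\varepsilon_i}{\varpi}\Big)-\tau\Big\}\mathrm ds,\qquad
L(v)=\mathrm E\bigg[a\int_0^{\langle w,v\rangle}\{F(s)-\tau\}\,\mathrm ds\bigg].
$$
Both functions vanish at the origin, and both are convex because the integrands are nondecreasing. In the coordinates $v_t=\Sigma^{1/2}(\beta^{(t)}-\beta^*)$, the update (1) is exactly
$$
v_{t+1}=v_t-\eta_0\nabla\hat L(v_t)-\frac{\eta_0\sigma}{n}g_t. \tag{4}
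$$
All that we need to know about the data distribution concerns one point $v$ at a time.

**Proposition 1 (The loss at a single point).** *Assume Conditions 1–3 and fix $v\in\mathbb R^p$.*

*(i) We have $L(v)\le f_u\|v\|^2/2$. If $\|v\|\le1$, then also $L(v)\ge\lambda\|v\|^2/2$.*

*(ii) For each $z>0$, with probability at least $1-2e^{-z}$,*
$$
|\hat L(v)-L(v)|\le\Big(\upsilon_1\sqrt{8z/n}+\tfrac12l_0\kappa_2\varpi^2\Big)\|v\| .
$$

The second ingredient is deterministic and holds for arbitrary convex functions.

**Proposition 2 (A gradient step shrinks a ball).** *Let $r>0$, $0<\lambda\le f_u$ and $\theta=\lambda/(600f_u)$. Let $\hat L,L:\mathbb R^p\to\mathbb R$ be convex and vanish at $0$. Suppose that*

- *$L(v)\le f_u\|v\|^2/2$ on $\mathbb R^p$, and $L(v)\ge\lambda\|v\|^2/2$ on $\mathbb B(r)$;*
- *$|\hat L-L|\le\lambda r^2/16$ on some finite $\theta r$-net of $\mathbb B(4r)$.*

*Then for $0<\eta_0\le1/(2f_u)$, every $v\in\mathbb B(r)$ and every subgradient $G$ of $\hat L$ at $v$,*
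$$
\|v-\eta_0G\|\le(1-\eta_0\lambda/4)\,r .
$$

The mesh is a fixed fraction of the radius, so the net has only $e^{O(p)}$ points. This is why no factor $\log n$ multiplies $p$. Applying Proposition 2 once per iteration gives a bound with explicit constants.

**Theorem 4.** *Assume Conditions 1–3, $0<\eta_0\le1/(2f_u)$ and $\|v_0\|\le1$. Let $A=\log(5400f_u/\lambda)$ and $z>0$, and suppose that*
$$
r_*:=\frac{64}{\lambda}\bigg\{\upsilon_1\sqrt{\frac{8(Ap+z)}n}+\frac{l_0\kappa_2\varpi^2}2\bigg\}+\frac{16\,\sigma\sqrt{p+z}}{\lambda n}\le1 .
$$
*Then, with probability at least $1-3Te^{-z}$,*
$$
\|\beta^{(t)}-\beta^*\|_\Sigma\le r_t:=\max\{(1-\eta_0\lambda/8)^t,\ r_*\}\qquad\text{for }t=0,\dots,T .
$$

**Remark 2 (No smoothing).** Theorems 1–4 also hold for $\varpi=0$, with $\bar K(s/\varpi)$ read as $\mathbb 1(s\ge0)$. The update (4) then uses a subgradient of $\hat L$, which Proposition 2 allows. In this case $\mathrm E\hat L=L$, so the Lipschitz assumption on $f$ can be dropped.

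**Remark 3 (Distant initial values).** Suppose only that $\|v_0\|\le R_0$ for some $R_0\ge1$. Convexity gives $L(v)\ge\|v\|\,L(v/\|v\|)\ge\lambda\|v\|/2$ for $\|v\|\ge1$. Hence $L(v)\ge(\lambda/R_0)\|v\|^2/2$ on $\mathbb B(R_0)$. The proof of Theorem 4 therefore applies with $\lambda/R_0$ in place of $\lambda$, the requirement $r_*\le R_0$, and the geometric term in $r_t$ multiplied by $R_0$.

## 6. Concluding Remarks and Discussions

The fast rate of the private newsvendor algorithm rests on three properties. The empirical loss is convex, the population loss lies between two quadratics near the optimum, and each value of the loss concentrates. Smoothing enters the analysis only through its bias, and clipping only through the constant $\lambda$.

We have not compared the private iterate with the non-private empirical minimizer at scales below the sampling error. Such comparisons, obtained in the second part of Theorem 4 of ZZW and, without privacy, by Chen et al. (2026), use finer information about the empirical loss. The error and regret bounds do not require them.

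## Appendix A. Technical Lemma

We collect three elementary facts.

**Lemma 1.**

*(i) Under Condition 2, $\mathrm E\cosh\langle w,v\rangle\le e^{\upsilon_1^2\|v\|^2/2}$ for all $v$, and $\mathrm E\langle w,u\rangle^4\le16\upsilon_1^4$ for all unit vectors $u$.*

*(ii) If $g\sim\mathcal N(0,I_p)$ and $z>0$, then $P(\|g\|>2\sqrt{p+z})\le e^{-z}$.*

*(iii) For $0<\theta\le1$, the ball $\mathbb B(4r)$ has a $\theta r$-net with at most $(9/\theta)^p$ points.*

## Appendix B. Proof of Theorems

### B.1. Proof of Theorems 2 and 3

Apply Theorem 4 with $z=3\log n$. By (2) and (3), we have $\lambda\gtrsim1$, $A\lesssim1$, $\varpi^2\lesssim\sqrt{p_n/n}$ and $\sigma\lesssim\sqrt{p_nT}/\mu$. Hence $r_*\lesssim e_n$. Since $e_n\le C_*^{-1}+C_*^{-1/2}$, a large enough $C_*$ ensures $r_*\le1$. Moreover,
$$
(1-\eta_0\lambda/8)^T\le n^{-1/2}\le e_n .
$$
Thus $\|v_T\|\lesssim e_n$ outside an event $\mathcal F$ with $P(\mathcal F)\le3Tn^{-3}\lesssim n^{-2}$. This is the first assertion of Theorem 2.

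For the second, note that $\|\nabla\hat L\|\le B$ everywhere. So (4) gives
$$
\|v_T\|\le1+\eta_0BT+\frac{\eta_0\sigma}{n}\|S\|,\qquad S=\sum_{t<T}g_t\sim\mathcal N(0,TI_p).
$$
Since $\mathrm E\|S\|^4\le3T^2p^2$, the Cauchy–Schwarz inequality yields
$$
\mathrm E\{\|v_T\|^2\mathbb 1(\mathcal F)\}\lesssim p_nT^2P(\mathcal F)+\frac{\sigma^2}{n^2}\,Tp\,P(\mathcal F)^{1/2}
\lesssim\frac{T^2}{n}\cdot\frac{p_n}n+\frac Tn\cdot\frac{\sigma^2p}{n^2}\lesssim e_n^2 .
$$
Together with the bound outside $\mathcal F$, this proves Theorem 2.

For Theorem 3, use the identity $\rho_\tau(\varepsilon-y)-\rho_\tau(\varepsilon)=\int_0^y\{\mathbb 1(\varepsilon\le s)-\tau\}\,\mathrm ds$ (Knight 1998), which is checked by differentiating in $y$. With $v=\Sigma^{1/2}(\beta-\beta^*)$ and $|F(s)-\tau|\le f_u|s|$, it gives
$$
\mathcal R(\beta)=\mathrm E\int_0^{\langle w,v\rangle}\{F(s)-\tau\}\,\mathrm ds\le\frac{f_u}2\|\beta-\beta^*\|_\Sigma^2 .
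$$
Now apply Theorem 2. ∎

### B.2. Proof of Theorem 4

The radii $r_t\in[r_*,1]$ are deterministic. Let $\theta=\lambda/(600f_u)$. For each $t<T$, Lemma 1(iii) provides a $\theta r_t$-net $N_t$ of $\mathbb B(4r_t)$ with at most $e^{Ap}$ points. Apply Proposition 1(ii), with $Ap+z$ in place of $z$, at each of these points, and apply Lemma 1(ii) to each $g_t$. By the union bound and the definition of $r_*$, with probability at least $1-3Te^{-z}$ we have, for all $t<T$,
$$
\max_{N_t}|\hat L-L|\le\frac{\lambda r_*}{64}\cdot4r_t\le\frac{\lambda r_t^2}{16}\qquad\text{and}\qquad\frac\sigma n\|g_t\|\le\frac{\lambda r_t}8 .
$$

On this event we argue by induction, starting from $\|v_0\|\le1=r_0$. Suppose $\|v_t\|\le r_t$. By Proposition 1(i), Proposition 2 applies with $r=r_t$, and (4) gives
$$
\|v_{t+1}\|\le(1-\eta_0\lambda/4)r_t+\eta_0\lambda r_t/8=(1-\eta_0\lambda/8)r_t\le r_{t+1}. \qquad ∎
$$

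## Appendix C. Proof of Propositions

### C.1. Proof of Proposition 1

We may assume $v\ne0$.

*Part (i).* Put $u=v/\|v\|$ and $\varphi_s=f(s\langle w,v\rangle)\langle w,u\rangle^2$. Since $F(0)=\tau$, Taylor's formula gives
$$
L(v)=\|v\|^2\int_0^1(1-s)\,\mathrm E(a\varphi_s)\,\mathrm ds .
$$
The upper bound follows from $\mathrm E(a\varphi_s)\le f_u$.

If $\|v\|\le1$, then $m:=\mathrm E\varphi_s\ge f_l$ by Condition 3. Using $1/a\le1+\|w\|/B$, $\mathrm E\|w\|^2=p$ and Lemma 1(i), we get
$$
\mathrm E(\varphi_s/a)\le m+\frac{f_u}B\big(\mathrm E\langle w,u\rangle^4\big)^{1/2}\big(\mathrm E\|w\|^2\big)^{1/2}\le m+c,\qquad c:=\frac{4\upsilon_1^2f_u\sqrt p}{B}.
$$
By the Cauchy–Schwarz inequality, $m^2\le\mathrm E(a\varphi_s)\,\mathrm E(\varphi_s/a)$. Since $m^2/(m+c)$ increases with $m$, it follows that $\mathrm E(a\varphi_s)\ge f_l^2/(f_l+c)=\lambda$. This gives the lower bound.

*Part (ii).* Conditionally on $x$, the mean of $\bar K((s-\varepsilon)/\varpi)$ is $\int F(s-\varpi y)K(y)\,\mathrm dy$. This differs from $F(s)$ by at most $l_0\kappa_2\varpi^2/2$, because $f$ is $l_0$-Lipschitz and $K$ has mean zero. As $a\le1$ and $\mathrm E|\langle w,v\rangle|\le\|v\|$, we obtain
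$$
|\mathrm E\hat L(v)-L(v)|\le\tfrac12l_0\kappa_2\varpi^2\|v\| .
$$

Next, $\hat L(v)$ is an average of $n$ independent copies of a variable $X$ with $|X|\le|\langle w,v\rangle|$. Let $X'$ be an independent copy of $X$. For real $s$, Jensen's inequality, symmetry, convexity of $\cosh$ and Lemma 1(i) give, in turn,
$$
\mathrm Ee^{s(X-\mathrm EX)}\le\mathrm Ee^{s(X-X')}=\mathrm E\cosh\{s(X-X')\}\le\mathrm E\cosh(2sX)\le e^{2s^2\upsilon_1^2\|v\|^2}.
$$
By the exponential Markov inequality,
$$
P\big(|\hat L(v)-\mathrm E\hat L(v)|>y\big)\le2\exp\{-ny^2/(8\upsilon_1^2\|v\|^2)\}.
$$
Take $y=\upsilon_1\|v\|\sqrt{8z/n}$. ∎

### C.2. Proof of Proposition 2

Replacing $\hat L$ and $L$ by $r^{-2}\hat L(r\,\cdot)$ and $r^{-2}L(r\,\cdot)$, we may assume $r=1$. Let $N$ denote the net.

*Step 1: from the net to the ball.* For every unit vector $u$, some $y\in N$ is within $\theta\le1/2$ of $4u$, so $\langle y,u\rangle\ge7/2$. By separation, the convex hull of $N$ contains $\mathbb B(7/2)$.

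Let $H$ be either $L$ or $\hat L$. Then $H\le8f_u+\lambda/16\le9f_u$ on $N$, and hence on $\mathbb B(7/2)$. On that ball we also have $H(y)\ge-H(-y)\ge-9f_u$, because $H$ is convex and $H(0)=0$. A nonzero subgradient $\xi$ of $H$ at a point $y\in\mathbb B(5/2)$ therefore satisfies
$$
\|\xi\|\le H(y+\xi/\|\xi\|)-H(y)\le18f_u .
$$
So both functions are $18f_u$-Lipschitz on $\mathbb B(5/2)$. Each point of $\mathbb B(2)$ is within $\theta$ of a point of $N\cap\mathbb B(5/2)$. Consequently,
$$
|\hat L-L|\le\lambda/16+36f_u\theta\le\lambda/8\quad\text{on }\mathbb B(2). \tag{5}
$$

*Step 2: one gradient step.* Let $v\in\mathbb B(1)$, and let $G$ be a subgradient of $\hat L$ at $v$. By (5) and the quadratic bounds on $L$,
$$
\langle G,y-v\rangle\le\hat L(y)-\hat L(v)\le\frac{f_u}2\|y\|^2-\frac\lambda2\|v\|^2+\frac\lambda4\qquad\text{for all }y\in\mathbb B(2). \tag{6}
$$
If $G\neq0$, the choice $y=v+G/\|G\|$ shows that $\|G\|\le2f_u+\lambda/4\le4f_u$. Hence $\eta_0G\in\mathbb B(2)$, and we may also take $y=\eta_0G$ in (6). Since $\eta_0\lambda\le\eta_0f_u\le1/2$, this gives
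$$
\begin{aligned}
\|v-\eta_0G\|^2&=\|v\|^2+2\eta_0\langle G,\eta_0G-v\rangle-\|\eta_0G\|^2\\
&\le(1-\eta_0\lambda)\|v\|^2-(1-\eta_0f_u)\|\eta_0G\|^2+\eta_0\lambda/2\\
&\le1-\eta_0\lambda/2\;\le\;(1-\eta_0\lambda/4)^2. \qquad ∎
\end{aligned}
$$

## Appendix D. Proof of the Technical Lemma

(i) Split $v$ into its first coordinate $\alpha$ and the remaining coordinates $v_-$. Condition 2 gives $\mathrm E\cosh\langle w,v\rangle\le\cosh(\alpha)\,e^{\upsilon_1^2\|v_-\|^2/2}$. The first claim follows from $\cosh\alpha\le e^{\alpha^2/2}$ and $\upsilon_1\ge1$. Taking $v=2u/\upsilon_1$ and using $\cosh y\ge y^4/24$ gives $\mathrm E\langle w,u\rangle^4\le\tfrac32e^2\upsilon_1^4\le16\upsilon_1^4$.

(ii) Apply Markov's inequality to $e^{\|g\|^2/4}$, whose mean is $2^{p/2}\le e^p$.

(iii) A maximal $\theta r$-separated subset of $\mathbb B(4r)$ is a $\theta r$-net. The open balls of radius $\theta r/2$ around its points are disjoint and lie in $\mathbb B(4r+\theta r/2)$. Comparing volumes bounds its size by $(1+8/\theta)^p\le(9/\theta)^p$. ∎
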